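\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ALG}{\mathsf{ALG}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{An information barrier for minimizing random quartically-regularised cubic polynomials, with applications to spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order adaptive regularization methods minimize a nonconvex, quartically-regularised cubic polynomial at every iteration. Solvers for this sub-problem, such as ARC and the QQR method of Cartis and Zhu, are compared on Gaussian instances by how low a minimum they reach. We determine how low any solver can go in high dimension without reading a constant fraction of the tensor. No method that uses $o(n^3)$ function values, $o(n^2)$ gradients or $o(n)$ Hessians improves on the \emph{worst} local minimizer by a fixed fraction, although the global minimum is about $6\%$ lower. All three orders are optimal. This follows from a theorem on spherical mixed $p$-spin glasses of any fixed degree: a method that makes $o(n^3)$ adaptive linear measurements of the coefficients exceeds the algorithmic threshold $\ALG$ only with exponentially small probability. The threshold was known to bind stable algorithms, such as first-order methods run for a bounded number of iterations. We assume no stability and allow unlimited computation.
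\end{abstract}

\section{Introduction and Problem Set-up}

This paper concerns the problem
\begin{equation}\label{m3}
\min_{s\in\R^n}\ m_3(s):=g^Ts+\frac12 s^THs+\frac16T[s]^3+\frac{\sigma}{4}\|s\|^4,
\end{equation}
where $H$ and $T$ are symmetric and $\sigma>0$. It is the sub-problem of the adaptive regularization method AR$3$ \cite{BGMST}. Cartis and Zhu \cite{CZ} proposed the QQR method for \eqref{m3}, which minimizes a sequence of quartically-regularised quadratic models. Like ARC \cite{CGT}, it accesses $(g,H,T)$ only through values, gradients and Hessians of $m_3$. They compare solvers on random instances by two criteria, the number of evaluations and the value of the minimum found, and they report that QQR sometimes finds lower minima.

Evaluation complexity theory bounds the cost of reaching a stationary point, but says little about the value there. We ask how many evaluations it takes to find a lower minimum than the one that every local method finds.

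\subsection{Minimizing a Gaussian Polynomial $m_3$}

We use the dense Gaussian test problems of \cite[Section 4.3]{CZ}, in rotationally invariant form. Fix $a,b,c,\sigma>0$. Let $G^{(j)}\in(\R^n)^{\otimes j}$ have independent standard normal entries, and set
\begin{equation}\label{ensemble}
g=aG^{(1)},\qquad H=b\sqrt2\,\sym G^{(2)},\qquad T=c\sqrt6\,\sym G^{(3)},\qquad V_n:=\frac{4c^4n^2}{3\sigma^3}.
\end{equation}
Here $\sym$ averages over permutations of the indices, so entries of $H$ and $T$ with distinct indices have variances $b^2$ and $c^2$.

\begin{definition}\label{def:query}
Let $G=(G^{(1)},\dots,G^{(p)})$. A \emph{$k$-query method} chooses vectors $W_1,\dots,W_k$ one at a time, receives each answer $\langle G,W_t\rangle$ exactly, and then returns a point. Its choices and its output are arbitrary Borel functions of the earlier answers and of an independent random seed.
\end{definition}

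A function value costs one query, a gradient or a Hessian--vector product costs $n$, and a Hessian costs at most $n^2$. Sampled entries and sketches of $T$ are also queries. We call $s$ an \emph{approximate local minimizer} if $\|\nabla m_3(s)\|\le1$ and $\nabla^2m_3(s)\succeq-I$.

\begin{theorem}\label{thm:ar3}
For every $\theta>0$ there is $\delta>0$ such that, for all large $n$, each of the following holds with probability at least $1-e^{-\delta n}$.
\begin{enumerate}
\item Every approximate local minimizer satisfies $m_3(s)\le-(1-\theta)V_n$.
\item The output of any given method with at most $\delta n^3$ queries satisfies $m_3(s)\ge-(1+\theta)V_n$.
\end{enumerate}
\end{theorem}

The global minimum is asymptotically about $-1.06\,V_n$.

\medskip\noindent\textbf{Our contributions are as follows.}
\begin{itemize}
\item We prove that the algorithmic threshold of every spherical mixed $p$-spin glass is a barrier for all methods with $o(n^3)$ queries (Theorem \ref{thm:main}). This is the main result.
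\item We obtain the average-case evaluation complexity of \eqref{m3} as a function of the target value. Above $-V_n$, a bounded number of second-order evaluations suffices. Between $-V_n$ and the global minimum, the cost is $\Theta(n^3)$ values, $\Theta(n^2)$ gradients or $\Theta(n)$ Hessians (Corollary \ref{cor:complexity}).
\item We show that all local minimizers found with $o(n^3)$ queries have asymptotically the same value and an unbounded condition number (Corollary \ref{cor:marginal}).
\end{itemize}

\subsection{Related Work Regarding Minimization of Random Polynomials}

For stationarity, second-order information is nearly as useful as third-order information; see Nesterov \cite{Nes} for convex quartics, and Doikov and Grapiglia \cite{DG} and He and Zhang \cite{HZ} for nonconvex functions. Cortild and Cartis \cite{CC} study convergence rates under random perturbations of the objective. Our question is instead which local minimum is reached.

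At leading order, \eqref{ensemble} is the spherical $3$-spin glass, whose ground state is known \cite{ABC,Sub17}. Cugliandolo and Kurchan \cite{CK} predicted that relaxation dynamics stop at a threshold short of it. For general mixtures, a value $\ALG$ is attained by Subag's Hessian descent \cite{Sub21} when there is no linear term, and by message passing \cite{AMS,Sel24a}.

The closest result to ours is due to Huang and Sellke \cite{HS25}. Using a branching overlap gap property, they proved that algorithms with a suitably Lipschitz dependence on $G$ cannot exceed $\ALG$. This covers gradient methods and Langevin dynamics on dimension-free time scales; see also \cite{Sel24b}. Gamarnik, Jagannath and Wein \cite{GJW} treat low-degree polynomials, without reaching the sharp threshold. Huang and Sellke \cite{HS25b} also show that Langevin dynamics finds no well-conditioned local optimum in dimension-free time, and ask about broader classes of algorithms.

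These arguments need the output to be stable under perturbations. Such stability is not available for methods that use ratio tests, extreme eigenvectors or polynomially many iterations. Theorem \ref{thm:main} removes this assumption and raises the number of gradient steps covered from a constant to $\delta n^2$. It does not contain \cite{HS25}, where an algorithm may read all of $G$ and the Ising case is also treated. Query lower bounds for random matrix eigenproblems appear in \cite{SAR}. We know of no earlier query lower bound at $\ALG$ for unrestricted methods.

\subsection{Motivation for Our Approach}

QQR controls a cubic polynomial by regularised quadratic models, and Subag's method gains value by following the edge of the Hessian spectrum. We use quadratic models in the opposite direction, to bound the gain of an arbitrary method.

\textbf{Following the conditional mean.} The iterates of an arbitrary method have no useful structure. We therefore follow the conditional mean of its final output as the answers arrive. This path is a martingale, so known linear terms contribute nothing on average. Along small steps, the gain is governed by the Hessian.

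\textbf{Controlling jumps.} The path may also jump, as it does for exhaustive search. To control jumps we reveal weak noisy observations of the output. This device is known as pinning \cite{Mon08,RT}, and in Gaussian form as stochastic localization \cite{Eld,AM}. After such an observation, every later displacement is a difference of conditional means of one Gaussian vector. We show that $o(n^3)$ queries reveal almost nothing about a product of three such displacements. A jump can therefore exploit only the quadratic model.

Section \ref{sec:main} proves the main theorem from four technical lemmas, whose proofs are in Section \ref{sec:tech}. Section \ref{sec:ar3} treats the AR$3$ sub-problem, and Section \ref{sec:concl} concludes.

\section{The Query Barrier}\label{sec:main}

Fix $p\ge3$ and $\gamma_1,\dots,\gamma_p\ge0$, not all zero. On the unit ball $\cB\subset\R^n$ we maximize
\[
h(x):=\frac1{\sqrt n}\sum_{j=1}^p\gamma_j\langle G^{(j)},x^{\otimes j}\rangle,\qquad\text{and we write}\quad \xi(q):=\sum_{j=1}^p\gamma_j^2q^j .
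\]
If $\xi'(1)\ge\xi''(1)$, set $\ALG:=\sqrt{\xi'(1)}$. Otherwise let $\hat q\in[0,1)$ solve $\xi'(\hat q)=\hat q\,\xi''(\hat q)$, and set
\[
\ALG:=\hat q\sqrt{\xi''(\hat q)}+\int_{\hat q}^1\sqrt{\xi''(q)}\,dq .
\]
For $\xi(q)=q^p$ this equals $2\sqrt{(p-1)/p}$.

\begin{theorem}\label{thm:main}
For every $\theta>0$ there is $\delta=\delta(\xi,\theta)>0$ such that, for all large $n$, the output $X\in\cB$ of any method with at most $\delta n^3$ queries satisfies
\[
\Pr\big[h(X)\ge\ALG+\theta\big]\le e^{-\delta n}.
\]
\end{theorem}

\begin{remark}
The theorem covers $\delta n^3$ steps of simulated annealing and $\delta n^2$ steps of any gradient or discretized Langevin method. By a union bound, taking the best of $e^{\delta n/2}$ such runs on the same instance does not help.
\end{remark}

We compare $h$ with a potential. For a parameter $\beta_0>0$, let
\begin{equation}\label{Phi}
\beta(q):=\max\{\beta_0,\sqrt{\xi''(q)}\},\qquad
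\Phi(q):=\frac{\xi'(0)}{2\beta_0}+\frac12\int_0^q\Big(\beta(t)+\frac{\xi''(t)}{\beta(t)}\Big)dt .
\end{equation}
Both functions are nondecreasing on $[0,\infty)$, and $\Phi''=\xi'''/(2\beta)$. We have $\Phi(1)=\ALG$ for $\beta_0=\sqrt{\xi'(1)}$ in the first case above, and for $\beta_0=\sqrt{\xi''(\hat q)}$ in the second. If $\xi''(\hat q)=0$, then $\Phi(1)\to\ALG$ as $\beta_0\downarrow0$. It therefore suffices to fix $\beta_0>0$ and prove the theorem with $\Phi(\|X\|^2)$ in place of $\ALG$. Constants $C$ depend only on $p$, $\xi$ and $\beta_0$.

\subsection{Technical Lemmas}

A \emph{product tensor} is $w_1\otimes\dots\otimes w_j$ with $j\le p$ and all $w_l\in\cB$, viewed as a vector in the space of $G$. We write $P_L$ for the orthogonal projector onto a subspace $L$, and $P_x$ for the projector onto the span of $x$. If $L$ is the span of the queries of a method, then, conditionally on its seed and answers, $P_LG$ is known and $(I-P_L)G$ is standard Gaussian on $L^\perp$. This follows by induction on the number of queries.

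\begin{lemma}[Known part of $G$]\label{lem:known}
Let $L$ be the span of the queries of any method, and let $\kappa\in(0,1)$. With probability at least $1-e^{-n}$, all product tensors $Z$ satisfy $|\langle P_LG,Z\rangle|\le C\sqrt n$, and those with $\|P_LZ\|\le\kappa$ satisfy
\[
|\langle P_LG,Z\rangle|\le C\kappa\log(3/\kappa)\sqrt n .
\]
\end{lemma}

\begin{lemma}[Uniform semicircle law]\label{lem:sc}
There is $\kappa_n\to0$ such that, with probability at least $1-2e^{-n}$:
\begin{enumerate}
\item $|\langle G,Z\rangle|\le C\sqrt n$ for all product tensors $Z$;
\item for all $x\in\cB$, the spectral distribution of $\nabla^2h(x)$ is within bounded-Lipschitz distance $\kappa_n$ of the semicircle law of variance $\xi''(\|x\|^2)$.
\end{enumerate}
\end{lemma}

The next lemma is the source of the exponent $3$.

\begin{lemma}[Third-order directions are unexplored]\label{lem:seminorm}
For each sequence $\delta_n\to0$ there is $\eta_n\to0$ with the following property. To every subspace $L$ with $\dim L\le\delta_nn^3$ and every $x\in\cB$ one can assign, measurably, a seminorm $N=N_{L,x}$ on $\R^n$ such that:
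\begin{enumerate}
\item $\|P_xw\|\le N(w)\le\|w\|$ for all $w$;
\item $\E N(z)\le\eta_n\sqrt n$ for a standard Gaussian $z\in\R^n$;
\item if the factors of a product tensor $Z$ are $w_1,\dots,w_l$, with $l\ge3$, together with copies of $x$, in any order, then $\|P_LZ\|\le\sum_{m=1}^lN(w_m)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gain of a quadratic model]\label{lem:quad}
Fix $\epsilon,K>0$. Let $M$ be a symmetric $n\times n$ matrix with $\|M\|\le K$, whose spectral distribution is within $\kappa_n$ of the semicircle law of variance $\nu\in[0,K]$. Let $U$ be the span of its eigenvectors with eigenvalues at most $2\sqrt\nu+\epsilon/2$. Then $U$ has codimension $o(n)$.

Let $Y$ be a centred Gaussian quadratic polynomial on a subspace $W\subseteq U$ with
\[
\E\,Y(v)Y(v')=\tfrac1n\big(c_0+c_1\langle v,v'\rangle+\tfrac12c_2\langle v,v'\rangle^2\big),\qquad c_0,c_1,c_2\in[0,K].
\]
Then, for $\max\{\beta_0,\sqrt\nu\}\le\beta\le K$,
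\[
\E\sup_{v\in W,\ \|v\|\le2}\Big\{Y(v)+\frac12v^TMv-\frac12\Big(\beta+\frac{\nu+c_2}{\beta}+\epsilon\Big)\|v\|^2\Big\}\le\frac{c_1}{2\beta}+o(1).
\]
Both error terms are uniform for fixed $\epsilon$, $K$ and $\beta_0$.
\end{lemma}

\subsection{Construction of the Martingale Path}\label{sec:path}

Suppose that the theorem fails. Then for some $\theta>0$, along a sequence $n\to\infty$, there are methods with $1\le k=o(n^3)$ queries for which
\begin{equation}\label{success}
h(X)\ge\Phi(\|X\|^2)+\theta
\end{equation}
has probability $e^{-o(n)}$. By fixing the seed, we may take the methods to be deterministic. Let $\mathcal S$ be the event that \eqref{success} and both conclusions of Lemma \ref{lem:sc} hold. It also has probability $e^{-o(n)}$.

Fix $\epsilon\in(0,1)$ and $J:=\lceil\epsilon^{-5/2}\rceil$. Take $\eta_n$ from Lemma \ref{lem:seminorm} with $\delta_nn^3=k+(J+1)(n+n^2)$. Let $\omega_n\to0$ be such that $\omega_nn\ge2+\operatorname{codim}U$ in Lemma \ref{lem:quad}, with $K$ a sufficiently large constant. Choose $\lambda=\lambda_n\to0$ so slowly that
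\begin{equation}\label{lambda}
\frac{\eta_n^2+\omega_n+(\log n)/n}{\lambda}\to0,\qquad\text{and set}\quad\ell:=\lceil\lambda^{-1/2}\rceil .
\end{equation}

We use two laws for $G$ and a finite list of vectors $y\in\R^n$, called \emph{hints}.
\begin{itemize}
\item Under $\PP$, $G$ is conditioned on $\mathcal S$. Each hint is $y=\sqrt{\lambda n}\,X+z$, with its own independent standard Gaussian $z$.
\item Under $\QQ$, $G$ and the hints are independent standard Gaussians.
\end{itemize}
For the rest of this section, $\E$ refers to $\PP$, and $o_\PP(1)$ denotes a term tending to zero in $\PP$-probability with $\epsilon$ fixed.

Call a $\sigma$-field \emph{settled} if adding one new hint changes the conditional mean of $X$ by at most $1/\ell$ in mean square. Successive changes are orthogonal and $\|X\|\le1$. Hence any $\sigma$-field can be settled by adding a suitable deterministic number of hints, smaller than $\ell$.

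\medskip\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm 1: Revealing procedure} (used only in the analysis)

\smallskip
\textbf{Initialization.} Settle the trivial $\sigma$-field to obtain $\cG_0$. Set $t_0=0$.

\smallskip
For $i=0,\dots,J$, with $x_i:=\E[X\mid\cG_i]$:

\smallskip
\textbf{Step 1: Hint.} Reveal a new hint $y_i=\sqrt{\lambda n}\,X+z_i$.

\smallskip
\textbf{Step 2: Run the method.} For $0\le j\le k$, let $\cH_j$ be generated by $\cG_i$, $y_i$ and the first $\min\{t_i+j,k\}$ answers, and let $w_j:=\E[X\mid\cH_j]$. Let $\tau$ be the first $j\ge1$ with $\|w_j-x_i\|>\epsilon$, or $\tau=k$ if there is none. Reveal the answers up to number $t_{i+1}:=\min\{t_i+\tau,k\}$.

\smallskip
\textbf{Step 3: Quadratic model.} Reveal $\nabla h(x_i)$ and $M_i:=\nabla^2h(x_i)$.

\smallskip
\textbf{Step 4: Settle.} Settle the $\sigma$-field of everything revealed so far to obtain $\cG_{i+1}$.
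}}\medskip

The extra information is not passed to the method, so its queries and its output remain functions of $G$ alone. Put $x_{J+1}:=\E[X\mid\cG_{J+1}]$, $u_i:=x_{i+1}-x_i$ and $q_i:=\|x_i\|^2$. Let $L_i$ be the span of all linear functionals of $G$ revealed in $\cG_{i+1}$, and let $N_i:=N_{L_i,x_i}$.

We fix Borel versions of the conditional means of $X$, with values in $\cB$. Algorithm 1 can then also be run under $\QQ$. There it is a query method whose seed is the list of hints.

\begin{lemma}\label{lem:path}
The following statements hold.
\begin{enumerate}
\item For fixed $\alpha>0$, events of $\QQ$-probability at most $e^{-\alpha n}$ have $\PP$-probability $o(1)$.
\item $\sum_{i=0}^J\E\|u_i\|^2\le1$, and $\PP[x_J=x_{J+1}=X]\ge1-1/(J\epsilon^2)$.
\item If $i\le J$ and $\Pi$ is a $\cG_i$-measurable projector of rank at most $\omega_nn$, then $\|\Pi u_i\|=o_\PP(1)$.
\item For $i<J$ there is a $\cG_{i+1}$-measurable vector $\tilde u_i\perp x_i$ with $\|\tilde u_i\|\le2$ and
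\[
\|\tilde u_i-u_i\|\le\epsilon+o_\PP(1),\qquad N_i(\tilde u_i)=o_\PP(1),\qquad N_i(u_{i+1})=o_\PP(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Result 1.} There are at most $(J+2)\ell$ hints, and $\ell\lambda\to0$. Under $\PP$,
\[
\log\frac{d\PP}{d\QQ}=\log\frac1{\QQ(\mathcal S)}+\sum_{\text{hints}}\Big(\frac{\lambda n}2\|X\|^2+\sqrt{\lambda n}\,\langle X,z\rangle\Big)=n\cdot o_\PP(1).
\]
Hence $\PP(A)\le o(1)+e^{\alpha n/2}\QQ(A)$ for every event $A$.

\textbf{Result 2.} The $u_i$ are martingale increments, which gives the first bound. If $t_J=k$, then $X$ is determined by the revealed answers and $x_J=x_{J+1}=X$. Otherwise $\|w_\tau-x_i\|>\epsilon$ in each of the first $J$ iterations. Since $\cG_i\subseteq\cH_\tau\subseteq\cG_{i+1}$, we have $\E\|w_\tau-x_i\|^2\le\E\|u_i\|^2$. Thus $J\epsilon^2\,\PP[t_J<k]\le1$.

\textbf{Result 3.} For any $\sigma$-field $\mathcal F$ for which $y_i$ is measurable,
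\begin{equation}\label{pin}
\E[X\mid\mathcal F]=\frac{y_i-\E[z_i\mid\mathcal F]}{\sqrt{\lambda n}} .
\end{equation}
In particular $X-w_0=(\E[z_i\mid\cH_0]-z_i)/\sqrt{\lambda n}$. As $\cG_i$ is settled and $z_i$ is independent of $\Pi$,
\[
\E\|\Pi u_i\|^2\le\E\|\Pi(X-x_i)\|^2\le\E\|w_0-x_i\|^2+\frac{\E\|\Pi z_i\|^2}{\lambda n}\le\frac1\ell+\frac{\omega_n}\lambda\to0 .
\]

\textbf{Result 4.} For $0\le t\le k$, let $L^t$ be the span of the method's first $t$ queries and of the functionals that give the gradients and Hessians at $x_0,\dots,x_i$. Write $N^t:=N_{L^t,x_i}$, so that $N_i=N^{t_{i+1}}$. These seminorms are determined by $G$ and $\cG_i$, so they are jointly independent of $z_i$. Each is $1$-Lipschitz. By Lemma \ref{lem:seminorm}, Gaussian concentration and \eqref{lambda}, the variable $D:=\max_tN^t(z_i)$ satisfies
\[
\E D\le\eta_n\sqrt n+\sqrt{2\log(k+1)}=o(\sqrt{\lambda n}).
\]

Let $\zeta_j:=\E[z_i\mid\cH_j]$. A query is determined by the preceding answers, so $N^{\min\{t_i+j+1,k\}}$ is $\cH_j$-measurable. By Jensen's inequality, its value at $\zeta_j$ is at most $\E[D\mid\cH_j]$. Taking $j=\tau-1$ gives
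\[
N_i(\zeta_{\tau-1})\le\max_j\E[D\mid\cH_j].
\]
Similarly, $N_i$ is $\cG_{i+1}$-measurable, so $N_i(\E[z_i\mid\cG_m])\le\E[D\mid\cG_m]$ for $m=i+1,i+2$. By the inequalities of Doob and Markov, all three right-hand sides are $\sqrt{\lambda n}\cdot o_\PP(1)$. Taking differences in \eqref{pin}, we obtain
\[
N_i(x_{i+1}-w_{\tau-1})=o_\PP(1),\qquad N_i(u_{i+1})=o_\PP(1).
\]

Set $\tilde u_i:=(I-P_{x_i})(x_{i+1}-w_{\tau-1})$. By Lemma \ref{lem:seminorm}(1), the projection changes this vector by $o_\PP(1)$, and $N_i(\tilde u_i)=o_\PP(1)$. Finally, $\|w_{\tau-1}-x_i\|\le\epsilon$ if $\tau\ge2$, while $\|w_0-x_i\|=o_\PP(1)$ because $\cG_i$ is settled.
\end{proof}

\subsection{Bound for One Iteration}

Let $\mathcal T_x$ be the second-order Taylor polynomial of $h$ at $x$. Expand each $(x+u+v)^{\otimes j}$ into words in the letters $x,u,v$. Let $\Psi(x,u,v)$ be the sum, with weights $\gamma_j$, of the words having at most two letters $v$ and at least three letters from $\{u,v\}$. Then
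\begin{equation}\label{taylor}
\mathcal T_{x+u}(x+u+v)=\mathcal T_x(x+u+v)+R(x,u,v),\qquad R:=\frac1{\sqrt n}\langle G,\Psi\rangle .
\end{equation}

Suppose that $x\perp u$, $\|x\|^2=q$ and $\|u\|^2=r$, and let $v$ range over $\{x,u\}^\perp$. Distinct words are then orthogonal. For standard Gaussian $G$, the process $v\mapsto R(x,u,v)$ therefore has the covariance in Lemma \ref{lem:quad}, with $c_0\le\xi(q+r)$ and
\begin{equation}\label{c12}
c_1=\xi'(q+r)-\xi'(q)-r\xi''(q),\qquad c_2=\xi''(q+r)-\xi''(q).
\end{equation}

We compare the quadratic prediction of $h$ at the next point of the path with the corresponding prediction of $\Phi$:
\[
A_i:=\mathcal T_{x_i}(x_{i+1}),\qquad F_i:=\Phi(q_i)+\Phi'(q_i)\|u_i\|^2 .
\]
On $\mathcal S$, both are bounded by $C$ in absolute value.

\begin{lemma}\label{lem:step}
We have $\E A_0\le\E F_0+C\epsilon+o(1)$ and, for $0\le i<J$,
\[
\E[A_{i+1}-A_i]\le\E[F_{i+1}-F_i]+C\epsilon\big(\E\|u_i\|^2+\E\|u_{i+1}\|^2+\epsilon^2\big)+o(1).
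\]
\end{lemma}

\begin{proof}
\textbf{1) The linear term.} By \eqref{taylor},
\[
A_{i+1}-A_i=\langle\nabla h(x_i)+M_iu_i,\,u_{i+1}\rangle+\tfrac12u_{i+1}^TM_iu_{i+1}+R(x_i,u_i,u_{i+1}).
\]
The vector $\nabla h(x_i)+M_iu_i$ is $\cG_{i+1}$-measurable, so the first term has mean zero. Write $q=q_i$ and define
\begin{align*}
\Gamma(u,v)&:=\Phi(q+\|u\|^2)-\Phi(q)-\|u\|^2\Phi'(q)+\Phi'(q+\|u\|^2)\|v\|^2,\\
\mathcal E(u,v)&:=\tfrac12v^TM_iv+R(x_i,u,v)-\Gamma(u,v).
\end{align*}
Lemma \ref{lem:path}(3) with $\Pi=P_{x_i}$ gives $q_{i+1}=q+\|u_i\|^2+o_\PP(1)$. Hence $\Gamma(u_i,u_{i+1})=F_{i+1}-F_i+o_\PP(1)$. All these quantities are bounded on $\mathcal S$, so it suffices to prove
\begin{equation}\label{goal}
\mathcal E(u_i,u_{i+1})\le C\epsilon\big(\|u_i\|^2+\|u_{i+1}\|^2+\epsilon^2\big)+o_\PP(1).
\end{equation}

\textbf{2) Orthogonalization.} Let $U$ be the subspace of Lemma \ref{lem:quad} for $M=M_i$ and $\nu=\xi''(q)$. Set $W:=U\cap\{x_i,\tilde u_i\}^\perp$ and $\tilde v:=P_Wu_{i+1}$. The subspace $W$ is $\cG_{i+1}$-measurable and has codimension at most $\omega_nn$. By Lemma \ref{lem:path}(3) and (4), $\|\tilde v-u_{i+1}\|=o_\PP(1)$ and $N_i(\tilde v)=o_\PP(1)$.

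Every word of $\Psi$ has at least three letters from $\{u,v\}$, and $\Phi''$ is bounded on $[0,5]$. On $\mathcal S$, for $\|u\|,\|v\|\le2$, we thus have
\[
\|\nabla_u\mathcal E\|\le C(\|u\|^2+\|v\|^2),\qquad\|\nabla_v\mathcal E\|\le C .
\]
Since $\|\tilde u_i-u_i\|\le\epsilon+o_\PP(1)$, inequality \eqref{goal} follows from
\begin{equation}\label{goal2}
\mathcal E(\tilde u_i,\tilde v)\le\tfrac\epsilon2\|\tilde v\|^2+o_\PP(1).
\end{equation}
To prove \eqref{goal2}, we split $G=P_{L_i}G+(I-P_{L_i})G$ in the term $R$.

\textbf{3) The known part.} The tensor $\Psi(x_i,\tilde u_i,\tilde v)$ is a bounded linear combination of product tensors $Z$. Each has at least three factors from $\{\tilde u_i/2,\tilde v/2\}$, and its other factors equal $x_i$. Lemma \ref{lem:seminorm}(3) gives $\|P_{L_i}Z\|=o_\PP(1)$. For each fixed $\kappa$, apply Lemma \ref{lem:known} under $\QQ$ and transfer it to $\PP$ by Lemma \ref{lem:path}(1). That lemma is uniform in $Z$, and $\kappa$ is arbitrary, so
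\[
n^{-1/2}\langle P_{L_i}G,\Psi(x_i,\tilde u_i,\tilde v)\rangle=o_\PP(1).
\]

\textbf{4) The unknown part.} Put $r:=\|\tilde u_i\|^2$ and $\beta:=\beta(q+r)$, and consider
\[
S:=\sup_{v\in W,\ \|v\|\le2}\Big\{\frac{\langle(I-P_{L_i})G,\Psi(x_i,\tilde u_i,v)\rangle}{\sqrt n}+\frac12v^TM_iv-\Big(\Phi'(q+r)+\frac\epsilon2\Big)\|v\|^2\Big\}.
\]
Work under $\QQ$, conditionally on $\cG_{i+1}$, on the event that $M_i$ satisfies the hypotheses of Lemma \ref{lem:quad}. This event is $\cG_{i+1}$-measurable and has $\PP$-probability one.

The only random object in $S$ is now $(I-P_{L_i})G$, which is standard Gaussian on $L_i^\perp$. The supremum is convex in this vector. By Jensen's inequality, its mean does not decrease when we add an independent standard Gaussian on $L_i$. After this addition, Lemma \ref{lem:quad} applies with the coefficients \eqref{c12}, because
\[
\Phi'(q+r)=\frac12\Big(\beta+\frac{\xi''(q)+c_2}\beta\Big).
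\]
The conditional mean of $S$ is therefore at most $c_1/(2\beta)+o(1)$. Moreover, $S$ is $C/\sqrt n$-Lipschitz in the Gaussian vector. It exceeds its mean by any fixed amount with exponentially small probability. By Lemma \ref{lem:path}(1),
\[
S\le\frac{c_1}{2\beta}+o_\PP(1).
\]
On $[q,q+r]$ we have $\Phi''\ge\xi'''/(2\beta)$. Integrating twice gives
\[
\frac{c_1}{2\beta}\le\Phi(q+r)-\Phi(q)-r\Phi'(q).
\]
Taking $v=\tilde v$ in $S$ and adding the known part proves \eqref{goal2}.

\textbf{5) The initial term.} Under $\QQ$, $G$ is independent of $\cG_0$. On $W=x_0^\perp$, the process $Y(v)=\mathcal T_{x_0}(x_0+v)$ has the covariance in Lemma \ref{lem:quad} with $c_l=\xi^{(l)}(q_0)$. Apply that lemma with $M=0$, $\nu=0$ and $\beta=\beta(q_0)$. Concentration and Lemma \ref{lem:path}(1), (3) give
\[
A_0\le\frac{\xi'(q_0)}{2\beta(q_0)}+\Big(\Phi'(q_0)+\frac\epsilon2\Big)\|u_0\|^2+o_\PP(1).
\]
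Since $\beta(\cdot)$ is nondecreasing, \eqref{Phi} shows that the first term is at most $\Phi(q_0)$.
\end{proof}

\subsection{Overall Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sum the bounds of Lemma \ref{lem:step} and use Lemma \ref{lem:path}(2). This gives
\[
\E[A_J-F_J]\le C\epsilon(1+J\epsilon^2)+o(1).
\]
With probability at least $1-1/(J\epsilon^2)$ we have $x_J=x_{J+1}=X$. In that case $A_J-F_J=h(X)-\Phi(\|X\|^2)$. Both sides of this identity are always bounded by $C$, and \eqref{success} holds $\PP$-almost surely. Hence
\[
\theta\le\E\big[h(X)-\Phi(\|X\|^2)\big]\le C\epsilon(1+J\epsilon^2)+\frac C{J\epsilon^2}+o(1)\le C\sqrt\epsilon+o(1).
\]
The constant does not depend on $\epsilon$. For small $\epsilon$, letting $n\to\infty$ gives a contradiction.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:known}}

Orthonormalize the queries in order, obtaining predictable vectors $e_t$, with $e_t=0$ for a redundant query. Given the past, $\langle G,e_t\rangle$ is standard normal whenever $e_t\ne0$. For fixed $Z$,
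\[
\langle P_LG,Z\rangle=\sum_t\langle G,e_t\rangle\langle e_t,Z\rangle,\qquad\|P_LZ\|^2=\sum_t\langle e_t,Z\rangle^2 .
\]
Hence $\exp(\alpha\langle P_LG,Z\rangle-\alpha^2\|P_LZ\|^2/2)$ has mean one for every $\alpha$.

Take $\alpha=\sqrt n/\kappa$ and a $\kappa$-net of $\cB$ of size at most $(3/\kappa)^n$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}/2$, every product tensor with factors in the net satisfies
\begin{equation}\label{net}
n^{-1/2}\langle P_LG,Z\rangle\le\frac{\|P_LZ\|^2}{2\kappa}+C\kappa\log(3/\kappa).
\end{equation}
Let $\Lambda$ be the supremum of the left-hand side over all product tensors, which form a symmetric set. Moving the factors of $Z$ to the net changes that side by at most $p\kappa\Lambda$, and changes $\|P_LZ\|$ by at most $p\kappa$. Using \eqref{net} with $1/(2p)$ in place of $\kappa$ gives $\Lambda\le C+\Lambda/2$, which is the first claim. Using it with the given $\kappa$ then proves the second. \qed

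\subsection{Proof of Lemma \ref{lem:sc}}

The argument is standard; compare \cite[Lemma 3]{Sub21}. Part 1 is Lemma \ref{lem:known} with $L$ the whole space. It implies that $\nabla^2h$ is bounded and Lipschitz on $\cB$ in operator norm, with constant $C$.

For fixed $x$, the compression of $\nabla^2h(x)$ to a hyperplane orthogonal to $x$ is a GOE matrix with off-diagonal variance $\xi''(\|x\|^2)/n$. By Wigner's theorem, the distance of its spectral distribution from the semicircle law has mean $o(1)$, uniformly in $x$. By the Hoffman--Wielandt inequality, this distance is a $C/n$-Lipschitz function of standard Gaussians. For fixed $\kappa$ and large $n$, it thus exceeds $\kappa$ with probability at most $e^{-\kappa^2n^2/C}$.

Take a union bound over a $\kappa$-net of $\cB$. Eigenvalue interlacing and part 1 then give distance at most $C\kappa+o(1)$ for all full Hessians $\nabla^2h(x)$. Finally, let $\kappa$ tend to zero slowly. \qed

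\subsection{Proof of Lemma \ref{lem:seminorm}}

The noncommutative Khintchine inequality would lose a logarithmic factor here. We avoid the loss by adapting its moment proof (see \cite{vH}) to two variances of very different sizes.

\begin{lemma}\label{lem:matrix}
Let $B_1,\dots,B_n\in\R^{d\times d}$ satisfy $\sum_mB_mB_m^T\preceq I$ and $\sum_mB_m^TB_m\preceq\rho^2I$, where $\rho\ge2$. Let $Y=\sum_mz_mB_m$ with $z$ standard Gaussian, and let $r:=1+\lfloor\log_2\rho^2\rfloor$. Then $\E\|Y\|\le2\rho\,d^{1/(2r)}$.
\end{lemma}

\begin{proof}
Write $K:=Y^TY$. Gaussian integration by parts gives
\begin{align*}
\E\tr K^r={}&\sum_{j=0}^{r-1}\E\sum_m\tr\big(B_m^T(YY^T)^jB_mK^{r-1-j}\big)\\
&+\sum_{j=0}^{r-2}\E\sum_m\tr\big(B_m^TYK^jB_m^TYK^{r-2-j}\big).
\end{align*}
Let $Y=\sum_as_ae_af_a^T$ be a singular value decomposition, and set $w_{ab}:=\sum_m(e_a^TB_mf_b)^2$. The hypotheses give $\sum_bw_{ab}\le1$ and $\sum_aw_{ab}\le\rho^2$.

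By H\"older's inequality, the $j$th integrand in the first line is
\[
\sum_{a,b}w_{ab}\,s_a^{2j}s_b^{2(r-1-j)}\le\rho^{2-2j/(r-1)}\tr K^{r-1}\le2^{-j}\rho^2\tr K^{r-1}.
\]
By Cauchy--Schwarz, the $j$th integrand in the second line is at most
\[
\sum_{a,b}\sqrt{w_{ab}w_{ba}}\;s_a^{2j+1}s_b^{2r-3-2j}\le\sum_as_a^{2r-2}\sum_b\sqrt{w_{ab}w_{ba}}\le\rho\tr K^{r-1}.
\]
Here the first inequality uses the weighted arithmetic--geometric mean inequality and symmetry in $a,b$.

Since $r-1\le2\rho$, we obtain
\[
\E\tr K^r\le4\rho^2\,\E\tr K^{r-1}\le4\rho^2d^{1/r}(\E\tr K^r)^{1-1/r}.
\]
The result follows from $\E\|Y\|\le(\E\tr K^r)^{1/(2r)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seminorm}]
We prove the following claim by induction on $l\le p$, for $n\ge16$ and $\delta\in(0,1]$. Let $A$ be a linear map from $(\R^n)^{\otimes l}$ to a Euclidean space, with $\|A\|\le1$ and $\|A\|_F^2\le\delta n^l$. Then there is a seminorm $N_A\le\|\cdot\|$ such that, for all $w_m\in\cB$,
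\begin{equation}\label{claim}
\|A(w_1\otimes\dots\otimes w_l)\|\le\sum_{m=1}^lN_A(w_m),\qquad\E N_A(z)\le C\big(\delta^{2^{-l}}\sqrt n+n^{1/4}\big).
\end{equation}

For $l=1$, take $N_A(w)=\|Aw\|$. For $l>1$, let $A_m:=A(e_m\otimes\cdot)$, where $e_m$ is the $m$th coordinate vector, and let $\rho^2:=\max\{\sqrt\delta\,n,\sqrt n\}$. Let $\Pi$ be the spectral projector of $\sum_mA_m^TA_m$ for eigenvalues above $\rho^2$. This matrix has trace $\|A\|_F^2$, so $\|\Pi\|_F^2\le\sqrt\delta\,n^{l-1}$. The induction hypothesis applies to $\Pi$ with $\sqrt\delta$ in place of $\delta$.

Put $B_m:=A_m(I-\Pi)$ and $N'(w):=\|\sum_m\langle w,e_m\rangle B_m\|$, so that $N'\le\|\cdot\|$. We have
\[
\sum_mB_mB_m^T\preceq AA^T\preceq I,\qquad\sum_mB_m^TB_m\preceq\rho^2I .
\]
Restrict the target space to the range of $A$ and pad with zeros, so that the $B_m$ are square of order $d\le n^p$. In Lemma \ref{lem:matrix} we have $r\ge\frac12\log_2n$, so $\E N'(z)\le2^{p+1}\rho$. Also
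\[
\|A(w_1\otimes\dots\otimes w_l)\|\le N'(w_1)+\|\Pi(w_2\otimes\dots\otimes w_l)\|.
\]
Thus $N_A:=\max\{N',N_\Pi\}$ satisfies \eqref{claim}.

Now fix $j\le p$ and a set of $l\ge3$ positions in $\{1,\dots,j\}$. Let $A$ insert $x$ in the other positions and then apply $P_L$. Then $\|A\|\le1$ and
\[
\|A\|_F^2\le\dim L\le\delta_nn^3\le\delta_nn^l .
\]
Define $N_{L,x}$ as the maximum of $\|P_x\cdot\|$ and these boundedly many seminorms $N_A$. Properties 1--3 follow from \eqref{claim}. The construction uses only linear maps and spectral projectors, so it is measurable.
\end{proof}

\subsection{Proof of Lemma \ref{lem:quad}}

The semicircle law is supported on $[-2\sqrt\nu,2\sqrt\nu]$, which gives the bound on the codimension. Let $\mu:=\beta+\nu/\beta+\epsilon$, so that $\mu\ge2\sqrt\nu+\epsilon$. Since $\beta\ge\sqrt\nu$, the integral of $t\mapsto(\beta+\nu/\beta-t)^{-1}$ against the semicircle law equals $1/\beta$. The function $t\mapsto(\mu-\min\{t,2\sqrt\nu+\epsilon/2\})^{-1}$ is positive, bounded and Lipschitz. Therefore
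\begin{equation}\label{resolvent}
\frac1n\tr\big((\mu I-M)|_U\big)^{-1}\le\frac1\beta+o(1).
\end{equation}

Fix $t\in[0,4]$. For $v,v'\in W$ with $\|v\|^2=\|v'\|^2=t$,
\[
n\,\E\big(Y(v)-Y(v')\big)^2=c_1\|v-v'\|^2+c_2\big(t^2-\langle v,v'\rangle^2\big)\le(c_1+c_2t)\|v-v'\|^2 .
\]
We use the Sudakov--Fernique inequality: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \cite{Vit}. With $z$ standard Gaussian on $U$, it gives
\begin{align*}
\E\sup_{v\in W,\ \|v\|^2=t}\Big\{Y(v)+\tfrac12v^TMv\Big\}
&\le\frac{\mu t}2+\E\sup_{v\in U}\Big\{\sqrt{\tfrac{c_1+c_2t}n}\,\langle z,v\rangle-\tfrac12v^T(\mu I-M)v\Big\}\\
&\le\frac{\mu t}2+\frac{c_1+c_2t}{2\beta}+o(1),
\end{align*}
where the last step uses \eqref{resolvent}. This is the required bound on one sphere.

The supremum over each sphere has variance $O(1/n)$, so the bound also holds for the maximum over any fixed finite set of radii. The Lipschitz constant of $Y$ on the ball of radius $2$ has bounded mean, because its coefficients are a Gaussian vector and a GOE matrix with entry variances $O(1/n)$. Refining the set of radii completes the proof. \qed

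\section{Consequences for AR$3$ Sub-problem Solvers}\label{sec:ar3}

We return to \eqref{ensemble}. Set
\[
h(x):=-n^{-1/2}\langle G^{(3)},x^{\otimes3}\rangle,\qquad E_\infty:=\sqrt{8/3},\qquad r_n:=2c\sqrt n/\sigma .
\]
The sign does not affect the law of $h$, so $\xi(q)=q^3$ and $\ALG=E_\infty$. Write $s=t\,r_nx$ with $t\ge0$ and $\|x\|=1$, and let $e:=h(x)/E_\infty$. On the event of Lemma \ref{lem:sc} we have $\|g\|,\|H\|=O(\sqrt n)$ and $e=O(1)$. Direct substitution then gives, uniformly in $s$,
\begin{align}
\frac{m_3(s)}{V_n}&=3t^4-4et^3+O\Big(\frac{t+t^2}{\sqrt n}\Big),\label{val}\\
\frac{s^T\nabla m_3(s)}{V_n}&=12t^4-12et^3+O\Big(\frac{t+t^2}{\sqrt n}\Big),\label{rad}\\
\frac{\nabla^2m_3(s)}{\sigma r_n^2}&=t^2(I+2xx^T)-\frac t{2\sqrt6}\nabla^2h(x)+O\Big(\frac1{\sqrt n}\Big).\label{hess}
\end{align}
Note that $\min_{t\ge0}(3t^4-4et^3)=-\max\{e,0\}^4$.

\begin{proof}[Proof of Theorem \ref{thm:ar3}]
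\textbf{Result 1.} Let $s$ be an approximate local minimizer. By Lemma \ref{lem:sc}, the second largest eigenvalue of $\nabla^2h(x)$ is at least $2\sqrt6-o(1)$. Restricting \eqref{hess} to $x^\perp$ gives
\[
t^2-(1-o(1))t\ge-O(n^{-1/2}).
\]
So either $t\ge1-o(1)$, or $\|s\|\le K$ for a constant $K$.

To exclude the second case, apply Lemma \ref{lem:sc} to $n^{-1/2}(\frac12s^THs+\frac16T[s]^3)$ as a function of $s/K\in\cB$. This mixture has $\xi''(0)>0$. Hence $H+T[s]$ has a negative eigenvalue of order $\sqrt n$, uniformly over $\|s\|\le K$. The quartic term contributes only $O(1)$ there, which contradicts $\nabla^2m_3(s)\succeq-I$.

Thus $t\ge1-o(1)$. Since $\|\nabla m_3(s)\|\le1$, equation \eqref{rad} gives $t=e+o(1)$. Then \eqref{val} yields
\begin{equation}\label{t4}
m_3(s)/V_n=-t^4+o(1)\le-1+o(1).
\end{equation}

\textbf{Result 2.} If $m_3(s)<-(1+\theta)V_n$, then \eqref{val} shows that $t=O(1)$ and that $e\ge(1+\theta/2)^{1/4}$ for large $n$. Apply Theorem \ref{thm:main} to $X=s/\|s\|$, taking $X=0$ if $s=0$.
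\end{proof}

It is known that $\max_{\|x\|=1}h(x)$ converges in probability to a constant $E_0>E_\infty$, with $E_0\approx1.657$ \cite{ABC,Sub17}. By \eqref{val}, $\min m_3/V_n$ converges to $-\alpha_*$, where $\alpha_*:=(E_0/E_\infty)^4\approx1.06$. An \emph{evaluation of order $j$} returns the derivatives of $m_3$ of orders $0,\dots,j$ at one point.

\begin{corollary}[Evaluation complexity]\label{cor:complexity}
Fix $\alpha>0$, and consider finding $s$ with $m_3(s)\le-\alpha V_n$ with probability at least $1/2$, as $n\to\infty$.
\begin{enumerate}
\item If $\alpha<1$, then $O_\alpha(1)$ evaluations of order two suffice.
\item If $1<\alpha<\alpha_*$, the least possible number of evaluations of order $j\in\{0,1,2\}$ is $\Theta(n^{3-j})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\theta>0$, Hessian descent finds a unit vector with $h(x)\ge E_\infty-\theta$, with probability tending to one, from a bounded number of gradients and Hessians of $h$ \cite{Sub21}. These can be computed from evaluations of $m_3$ at the same points and at $0$. Part 1 follows from \eqref{val} with $t=1$.

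An evaluation of order $j$ costs $O(n^j)$ queries, so Theorem \ref{thm:ar3} gives the lower bound in part 2. After subtracting the known quartic term, each entry of the $j$th derivative is a polynomial of degree at most $3-j$. Interpolation at $O(n^{3-j})$ points therefore determines $m_3$, and with it a global minimizer.
\end{proof}

\begin{corollary}[Reachable local minimizers]\label{cor:marginal}
Let $s$ be the output of a method with $o(n^3)$ queries, and fix $\theta>0$. Except with exponentially small probability, if $s$ is an approximate local minimizer, then
\[
|m_3(s)+V_n|\le\theta V_n,\qquad\big|\lambda_{\min}[\nabla^2m_3(s)]\big|\le\theta\,\lambda_{\max}[\nabla^2m_3(s)].
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:ar3} with a small $\theta'\le\theta$. This gives the first bound and, by \eqref{t4}, $t=1+O(\theta')$. By \eqref{hess} and Lemma \ref{lem:sc}, the spectral distribution of $\nabla^2m_3(s)/(\sigma r_n^2)$ is within $o(1)$ of the semicircle law on $[t^2-t,t^2+t]$. Its largest eigenvalue is therefore at least $1$. Its smallest lies between $-1/(\sigma r_n^2)$ and $O(\theta')$.
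\end{proof}

\begin{remark}
Corollary \ref{cor:marginal} applies to ARC and to both QQR variants, with any rule for adapting their parameters from the evaluations, whenever they stop within $o(n)$ iterations. It is consistent with the nearly equal minimum values in most entries of the tables in \cite{CZ}. Those experiments have $n\le100$, whereas our statement is asymptotic.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

The algorithmic threshold of a spherical spin glass binds every method that makes $o(n^3)$ linear measurements. For Gaussian AR$3$ sub-problems, this separates two tasks. Reaching the level of the worst local minimizer takes a bounded number of Hessians. Passing that level by a fixed fraction takes, up to a constant factor, as much information as reading the whole tensor.

The barrier concerns information, so it does not exclude a polynomial-time algorithm that reads all of $T$. Our proof gives no explicit dependence of $\delta$ on $\theta$. The order $n^3$ is optimal for cubic polynomials, and it remains open whether it can be raised for pure models of degree $p\ge4$.

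\end{document}
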